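# Recovering Markov Logic Networks from Their Possibilistic Encodings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuželka, Davis and Schockaert compile a Markov logic network into a possibilistic logic theory that reproduces MAP inference for evidence of at most $k$ literals. We ask when this theory determines the entire probability distribution. For networks without hard rules, we show that a fixed $k$ suffices on a class of graphs if and only if the class has bounded $\infty$-admissibility, a condition weaker than both bounded treewidth and bounded degree. The necessary $k$ is polynomially related to this parameter, and the graph need not be known in advance. For planar networks with $n$ atoms, the worst-case value is $k=\Theta(n^{1/3})$. When hard rules are allowed, treewidth becomes the deciding parameter. These results also characterize the graph classes on which max-marginals of bounded order determine a binary Markov random field.

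## 1 INTRODUCTION

The weights of a Markov logic network (MLN) [16] are hard to interpret. Kuželka, Davis and Schockaert [11] therefore translate an MLN $\mathcal M$ into a possibilistic logic theory $\Theta^k_{\mathcal M}$. This theory lists the maximum a posteriori (MAP) consequences of evidence with at most $k$ literals, and its certainty weights record how surprising that evidence is. One intended use is to inspect the theory in order to decide whether the network is sensible. Such an inspection can only reveal what the theory retains, and this may be very little.

**Example 1.** Consider the following MLN over 1000 constants:
$$-1:\ \mathit{smokes}(X)\wedge \mathit{smokes}(Y)\qquad\qquad 2c:\ \mathit{smokes}(X)$$
A world with $j$ smokers has total weight $c^2-(j-c)^2$. For $c=10$ almost nobody smokes, and for $c=990$ almost everybody does. In both cases, any consistent set of ten literals holds in some most probable world. The two networks thus have the same theory $\Theta^9$.

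In this paper we ask how large $k$ must be for $\Theta^k_{\mathcal M}$ to determine the distribution of $\mathcal M$. The analogous question for ordinary marginals is classical: the marginals on the scopes of the formulas always suffice [2]. MAP inference, however, only sees max-marginals. For these, the junction tree factorization shows that the treewidth plus one suffices [6, 18], and bounded degree can be handled by conditioning on Markov blankets. We are not aware of a more general guarantee, or of a converse.

We show that the answer is governed by the $\infty$-admissibility $\mathrm{adm}(G)$ of the interaction graph $G$. If $G$ is known, $k=\mathrm{adm}(G)+1$ suffices. If only a bound $a$ on its admissibility is known, $k=10a+1$ suffices. Conversely, *every* graph whose admissibility exceeds a fixed polynomial in $k$ supports two networks that have the same theory $\Theta^k$ but draw opposite conclusions from $O(k)$ literals. For planar graphs, our upper and lower bounds match up to a constant factor.

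Section 2 fixes notation. Section 3 shows how a network can be recovered, and Section 4 proves the lower bounds. Examples and earlier work are discussed in Sections 5 and 6.

## 2 BACKGROUND

### 2.1 MARKOV LOGIC AND ITS POSSIBILISTIC ENCODING

A ground MLN $\mathcal M$ is a finite set of weighted propositional formulas over a finite set of atoms $V$. Until Section 4.4, all weights are finite. The score of a world $x\in\{0,1\}^V$ is the total weight of the formulas it satisfies. Its penalty $f_{\mathcal M}(x)$ is the maximal score minus the score of $x$, and its probability is proportional to $\exp(-f_{\mathcal M}(x))$.

For a set of literals $E$, let $\mathit{pen}(\mathcal M,E)=\min\{f_{\mathcal M}(x)\mid x\models E\}$, where $\min\emptyset=\infty$. Up to normalization, these are the negative logarithms of the max-marginals. We write $(\mathcal M,E)\vdash_{\mathit{MAP}}\alpha$ if $\alpha$ holds in all worlds attaining the minimum.

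Two MLNs over $V$ are *equivalent* if they induce the same distribution, i.e. have the same penalty function. They are *$k$-indistinguishable* if they assign the same penalty to every set of at most $k$ literals.

The theory $\Theta^k_{\mathcal M}$ [11, Transformation 3] is built as follows. For a set $E$ of at most $k$ literals, let $X_E$ be the set of literals that follow from $E$ by MAP inference. Unless $y\in X_{E\setminus\{y\}}$ for some $y\in E$, the theory receives the rule
$$\textstyle\big(\bigwedge E\rightarrow\bigwedge X_E,\ \lambda_{\mathit{pen}(\mathcal M,E)}\big).\tag{1}$$
Here $z\mapsto\lambda_z$ is an increasing rescaling into $[0,1]$. If the penalty is positive, the theory also receives $\neg(\bigwedge E\wedge\bigwedge X_E)$ at the next lower level. We compare theories as sets of weighted rules, using a common rescaling, and before any optional removal of redundant rules.

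**Lemma 1.** *If $\mathcal M$ and $\mathcal M'$ are $(k+1)$-indistinguishable, then $\Theta^k_{\mathcal M}=\Theta^k_{\mathcal M'}$. If $\Theta^k_{\mathcal M}=\Theta^k_{\mathcal M'}$, then they are $k$-indistinguishable.*

*Proof.* The first claim holds because, for consistent $E$, we have $y\in X_E$ iff $\mathit{pen}(\mathcal M,E\cup\{\neg y\})>\mathit{pen}(\mathcal M,E)$. For the second, note that penalties are monotone in $E$, and that deleting a literal $y\in X_{E\setminus\{y\}}$ from $E$ preserves the penalty. Hence $\lambda_{\mathit{pen}(\mathcal M,E)}$ is the largest weight of a rule (1) whose antecedent is a subset of $E$. ∎

We say that $\mathcal M$ is a network *on* a graph $G$ with vertex set $V$ if any two atoms that occur in the same formula are adjacent in $G$. Let $\kappa(G)$ be the least $k$ such that any two $k$-indistinguishable networks on $G$ are equivalent. By Lemma 1, this is within one of the least $k$ for which $\Theta^k$ determines every network on $G$.

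We write functions on $\{0,1\}^V$ as multilinear polynomials, which can be done in exactly one way. If $\mathcal M$ is on $G$, the atoms of each monomial of $f_{\mathcal M}$ form a clique of $G$. Conversely, every quadratic polynomial is, up to a constant, the penalty function of a *pairwise* MLN: represent $c\,x_ux_v$ by $(u\wedge v,-c)$ and $c\,x_u$ by $(u,-c)$.

### 2.2 ADMISSIBILITY AND MINORS

A *fan* from $u$ is a set of paths that start at $u$ and are otherwise disjoint. For $u\in U\subseteq V$, let $\mathrm{fan}(u,U)$ be the largest size of a fan from $u$ whose paths end in $U\setminus\{u\}$. Let $N(C)$ denote the set of vertices outside $C$ that have a neighbour in $C$. By Menger's theorem,
$$\mathrm{fan}(u,U)=\min\{|N(C)| : C\cap U=\{u\}\}.\tag{2}$$
The *$\infty$-admissibility* [7, 17], or admissibility for short, is
$$\mathrm{adm}(G)=\max_{\emptyset\ne U\subseteq V}\ \min_{u\in U}\ \mathrm{fan}(u,U).$$
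It is at most the maximum degree and at most the treewidth. We will use two results of Weißauer, whose definition counts the trivial path and so exceeds ours by one.

**Fact 1** ([19, Theorems 3 and 13]). *(a) If $\mathrm{adm}(G)\ge 2d$, then $G$ has a set of at least $d$ vertices, no two of which can be separated by deleting fewer than $d$ other vertices. (b) Planar graphs with $n$ vertices have admissibility $O(n^{1/3})$.*

A *model* of a graph $H$ in $G$ assigns disjoint connected *branch sets* of $G$ to the vertices of $H$, such that the branch sets of adjacent vertices are joined by an edge. A *separation* of $G$ is a pair $(A,B)$ of edge-disjoint subgraphs with union $G$, and its *order* is $|V(A)\cap V(B)|$. A *tangle* of order $\theta$ is a set of separations of order less than $\theta$ with two properties. It contains $(A,B)$ or $(B,A)$ for every such separation. Moreover, among the first components of its members, none contains all vertices and no three have union $G$.

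**Fact 2.** *There is a polynomial $\theta$ such that the following holds for $1\le m\le g$. Let $\mathcal T$ be a tangle of order at least $\theta(g)$ in $G$. Let $Z$ be a set of $m$ vertices such that no $(A,B)\in\mathcal T$ of order less than $m$ has $Z\subseteq V(A)$. Then $G$ has a model of the $g\times g$ grid in which the branch sets of the first $m$ vertices of the first column each contain a vertex of $Z$.*

Apart from the polynomial bound, this is statement 1.2 of Marx, Seymour and Wollan [14]. Their proof works for any order that forces the tangle to control a grid of side $m(g+2m)+1$, in the sense of their statement 1.1. A polynomial order suffices for this, by [10] and the polynomial grid theorem [4]; see also [8, Section 17].

## 3 RECOVERING A NETWORK

### 3.1 KNOWN GRAPHS

**Proposition 1.** *For every graph $G$ it holds that $\kappa(G)\le\mathrm{adm}(G)+1$.*

The idea is that evidence need not separate an atom from all other atoms. It only has to separate it from the atoms whose weights are still in doubt.

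**Lemma 2.** *Let $f$ and $f'$ be the penalty functions of $\mathcal M$ and $\mathcal M'$, and let $U$ be the set of atoms occurring in $f-f'$. Let $C$ and $S$ be disjoint sets with $C\cap U=\{u\}$. Suppose that every monomial of $f$ or $f'$ that meets $C$ has all its atoms in $C\cup S$. Then $\mathcal M$ and $\mathcal M'$ are not $(|S|+1)$-indistinguishable.*

*Proof.* Let $f_C$ be the sum of the terms of $f$ that meet $C$. Once an assignment $s$ to $S$ is fixed, $f_C$ depends only on the atoms in $C$, and $f-f_C$ does not depend on them. Identifying $s$ with a set of literals, we find
$$\mathit{pen}(\mathcal M,s\cup\{u\})-\mathit{pen}(\mathcal M,s\cup\{\neg u\})=\min_{x_C:\,x_u=1}f_C(x_C,s)-\min_{x_C:\,x_u=0}f_C(x_C,s).\tag{3}$$
The same holds for $\mathcal M'$ and $f'_C$. Every monomial of $f-f'$ that meets $C$ consists of $u$ and atoms from $S$. Thus $f_C-f'_C=x_u\,q(x_S)$, where $q\neq0$ because $u\in U$. The right-hand sides of (3) for the two networks differ by $q(s)$, which is nonzero for some $s$. ∎

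*Proof of Proposition 1.* Let $\mathcal M$ and $\mathcal M'$ be inequivalent networks on $G$. Both penalty functions have minimum zero, so their difference is not constant and $U\ne\emptyset$. By (2) there are $u$ and $C$ with $C\cap U=\{u\}$ and $|N(C)|\le\mathrm{adm}(G)$. Apply Lemma 2 with $S=N(C)$. ∎

The bound is attained by complete graphs, since a weighted parity formula on $n$ atoms is $(n-1)$-indistinguishable from the empty network. The proof also yields an explicit inverse of the encoding.

**Transformation 1.** *Given $G$ and $\Theta^{a+1}_{\mathcal M}$, where $a=\mathrm{adm}(G)$, set $U=V$ and repeat the following until $U$ is empty.*

- *Choose $u$ and $C$ such that $C\cap U=\{u\}$ and $S=N(C)$ has at most $a$ elements.*
- *Write $f_C=f^0_C+x_u\,q(x_S)$, where $f_C^0$ consists of the terms of $f_C$ that contain an atom outside $U$.*
- *Compute $q(s)$ from (3) for every assignment $s$ to $S$, interpolate $q$, and remove $u$ from $U$.*

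By induction, all terms of $f_{\mathcal M}$ that contain an atom outside $U$ are known at the start of each round. Hence $f_C^0$ is known, and $q(s)$ is the only unknown in (3). In total, the procedure reads at most $2^{a+1}|V|$ penalties and solves at most as many MAP problems on parts that have already been recovered.

### 3.2 UNKNOWN GRAPHS

A reader of $\Theta^k$ may not know which atoms interact. This costs only a constant factor.

**Proposition 2.** *Let $\mathcal M$ and $\mathcal M'$ be networks on graphs $G$ and $G'$ with the same vertex set, both of admissibility at most $a$, where $a\geq 1$. If they are $(10a+1)$-indistinguishable, then they are equivalent.*

We cannot simply apply Proposition 1 to $G\cup G'$. A complete graph in which each edge is subdivided once is a union of two forests, so admissibility can grow arbitrarily under unions. Instead, we show that small fans are typical.

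**Lemma 3.** *If $\mathrm{adm}(G)\le a$ and $a\ge1$, then $\sum_{u\in U}\mathrm{fan}(u,U)\le 8a|U|$ for every $U\subseteq V$.*

*Proof.* We use induction on $|U|$, the empty case being trivial. Choose $v\in U$ with $\mathrm{fan}(v,U)\le a$ and let $U'=U\setminus\{v\}$. Each $u\in U'$ satisfies $\mathrm{fan}(u,U)\le\mathrm{fan}(u,U')+1$. Let $W$ be the set of those $u\in U'$ for which equality holds. It suffices to show $|W|\le7a$.

For $u\in W$, choose $C_u$ with $C_u\cap U'=\{u\}$ and $|N(C_u)|=\mathrm{fan}(u,U')$. Then $v\in C_u$, as otherwise (2) would give $\mathrm{fan}(u,U)\le|N(C_u)|$. Define a digraph on $W$ with an arc $u\to w$ whenever $w\in N(C_u)$. Each path of a maximum fan from $u$ to $U'\setminus\{u\}$ contains exactly one vertex of $N(C_u)$, and all these vertices are used. By truncating the paths, we obtain a fan from $u$ that ends at all of its out-neighbours.

We claim that any two distinct $u,w\in W$ are joined by an arc. Suppose not, and put
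$$Y_u=C_u\setminus(C_w\cup N(C_w)),\qquad Y_w=C_w\setminus(C_u\cup N(C_u)).$$
Then $u\in Y_u$ and $w\in Y_w$, and neither set contains $v$. Thus $Y_u\cap U=\{u\}$ and $Y_w\cap U=\{w\}$. No vertex of $Y_u$ has a neighbour in $C_w$, so
$$N(Y_u)\subseteq (N(C_u)\setminus C_w)\cup(N(C_w)\cap C_u).$$
Together with the symmetric inclusion, this gives $|N(Y_u)|+|N(Y_w)|\le|N(C_u)|+|N(C_w)|$. But (2) and the definition of $W$ give $|N(Y_u)|>|N(C_u)|$ and $|N(Y_w)|>|N(C_w)|$. This proves the claim.

Call a vertex of $W$ *heavy* if its out-degree is at least $3a$. If $\ell$ vertices are not heavy, the claim gives $\binom{\ell}{2}\le\ell(3a-1)$, so $\ell\le6a-1$. It remains to show that at most $a+1$ vertices are heavy.

Suppose there are more. Applying (2) and the admissibility bound to the set of heavy vertices, we find a set $C$ with $|N(C)|\le a$ that contains exactly one of them. Another heavy vertex must then lie outside $C\cup N(C)$. Let $W_1=W\cap C$ and $W_2=W\setminus(C\cup N(C))$. A vertex of $W_i$ has at most $a$ out-neighbours outside $W_i$, because the corresponding paths of its fan all meet $N(C)$. As both sets contain a heavy vertex, $|W_1|,|W_2|\ge2a+1$. However, counting the arcs between them gives $|W_1||W_2|\le a(|W_1|+|W_2|)$, a contradiction. ∎

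*Proof of Proposition 2.* Suppose the networks are not equivalent, and let $U\neq\emptyset$ be as in Lemma 2. Every nonempty subset of $U$ has a vertex with at most $a$ $G'$-neighbours in that subset, so $G'$ has at most $a|U|$ edges within $U$. By Lemma 3 and averaging, some $u\in U$ satisfies
$$\mathrm{fan}_G(u,U)+|N_{G'}(\{u\})\cap U|\le 8a+2a.$$
Choose $C$ attaining (2) in $G$, and let $S=N_G(C)\cup(N_{G'}(\{u\})\cap U)$. This set is disjoint from $C$ and has at most $10a$ elements.

A monomial of $f$ that meets $C$ lies within $C\cup N_G(C)$. Now take a monomial of $f'$ that meets $C$ and does not occur in $f$. It occurs in $f-f'$, so its atoms are in $U$. It therefore consists of $u$ and $G'$-neighbours of $u$ in $U$. Hence Lemma 2 applies. ∎

## 4 NETWORKS THAT CANNOT BE RECOVERED

We call two pairwise networks $\mathcal M_+$ and $\mathcal M_-$ a *$k$-ambiguous pair* if

- they differ only in the weights of formulas consisting of a single atom,
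- they are $k$-indistinguishable, and
- $(\mathcal M_+,E)\vdash_{\mathit{MAP}}\neg s$ and $(\mathcal M_-,E)\vdash_{\mathit{MAP}}s$ for some atom $s$ and some consistent set $E$ of $4k+2$ literals.

If $G$ supports such a pair, then $\kappa(G)>k$.

**Proposition 3.** *For every $k\geq1$, some planar graph with $O(k^3)$ vertices supports a $k$-ambiguous pair.*

**Proposition 4.** *There is a polynomial $\rho$ such that, for every $k\geq 1$, every graph $G$ with $\mathrm{adm}(G)\ge\rho(k)$ supports a $k$-ambiguous pair.*

Combining these with Section 3, Lemma 1 and Fact 1(b) answers our question.

**Corollary 1.** *Let $\mathcal G$ be a class of graphs. There is a $k$ such that $\Theta^k$ determines networks on graphs from $\mathcal G$ up to equivalence if and only if $\mathcal G$ has bounded admissibility. This holds whether or not the graph is given.*

**Corollary 2.** *The least $k$ for which $\Theta^k$ determines planar networks with $n$ atoms up to equivalence is $\Theta(n^{1/3})$, whether or not the graph is given.*

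Both propositions rest on the same construction, which we describe first.

### 4.1 HIDING A WEIGHT

We will arrange that exactly half of certain atoms are true in every MAP world, under any evidence of at most $k$ literals. A common weight on these atoms is then invisible. Since evidence can damage the formulas that enforce this balance, we enforce it many times over.

Let $t$ be the least power of two with $t\ge2k$, and let $r=4k+2$. A vector in $\{0,1\}^t$ is *balanced* if it has $t/2$ ones. A *checker* is a quadratic polynomial $Q\ge0$ in Boolean variables, with integer coefficients and $t$ distinguished variables called *ports*. We require that an assignment to the ports extends to a zero of $Q$ iff it is balanced. An example is $(\sum_iz_i-t/2)^2$.

A *panel* consists of $t$ variables $s_1,\dots,s_t$, called *hubs*, and $r$ checkers $Q_j$ on disjoint sets of further variables. If $z^j_1,\dots,z^j_t$ are the ports of $Q_j$, the polynomial of the panel is
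$$P=\sum_{j=1}^r\Big(t\,Q_j+\sum_{i=1}^t(s_i-z^j_i)^2\Big).\tag{4}$$
In the *graph* of a polynomial, two variables are adjacent if they share a monomial.

**Splitting.** Given a checker and one of its variables $x$, replace $x$ by a fresh variable $x'$ in any chosen set of monomials. Then add $\Lambda(x-x')^2$, where the integer $\Lambda$ exceeds the sum of the absolute coefficients of these monomials. The new polynomial agrees with the old one if $x=x'$ and is positive otherwise, so it is again a checker. If $x$ was a port, either copy may serve as the port. In particular, subdividing any edge in the graph of a panel yields the graph of another panel.

**Crossing.** Let
$$\Gamma=(\alpha+\beta+\gamma-2y_1)^2+(\alpha'+\beta+\gamma-2y_2)^2+(\alpha+\beta'+\gamma-2y_3)^2 .$$
Each square can be made zero iff its first three variables have even parity. Hence every zero of $\Gamma$ has $\alpha'=\alpha$ and $\beta'=\beta$, and all four values of $(\alpha,\beta)$ occur among the zeros. The graph of $\Gamma$ consists of the path $\beta',\alpha,\beta,\alpha'$, a vertex $\gamma$ adjacent to these four, and one vertex inside each of the three resulting triangles. It is planar, with $\beta',\alpha,\beta,\alpha'$ in this order on the outer face.

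A *wiring* is obtained from the graph of a panel in two steps. First subdivide some edges, possibly repeatedly. Then choose disjoint pairs of subdivision vertices, the two members of a pair lying on different original edges, and replace each pair by a copy of the graph of $\Gamma$. The two edges at one member are attached to $\alpha$ and $\alpha'$, and those at the other to $\beta$ and $\beta'$. In a drawing, this operation removes a crossing at the cost of eight vertices.

**Lemma 4.** *If $G$ has a model of a wiring in which the branch set of each hub is a single vertex, then $G$ supports a $k$-ambiguous pair.*

*Proof.* Let $P$ be the polynomial (4) of the subdivided panel. We transfer each summand of $P$ and each copy of $\Gamma$ to $G$. A quadratic monomial is placed on an edge between the corresponding branch sets. A linear monomial is placed on any vertex of a branch set that represents its variable. Let $\tilde P$ be the image of $P$. Let $D$ be the sum of the images of the copies of $\Gamma$, together with $(x_v-x_w)^2$ for every edge $vw$ inside a branch set.

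A *cell* is either the union of the branch sets of one copy of $\Gamma$, or the branch set of any other vertex. It *carries* two variables of the panel in the first case, and one in the second. Then $D$ is a sum of nonnegative integer-valued contributions, one for each cell. Call a cell *intact* in a world if its contribution is zero. An intact cell gives a well-defined value to each variable it carries, and this is the value that $\tilde P$ reads. Every choice of such values is realized by an intact state. Hubs are always intact.

Choose $\Lambda>\max\tilde P-\min\tilde P$ and put
$$F=\tilde P+\Lambda D,\qquad \sigma=\sum_i s_i-t/2 .$$
Let $\mathcal M_\pm$ be the pairwise networks corresponding to $F\pm\sigma$. Let $E$ be a consistent set of at most $k$ literals, and let $x$ minimize $F+\sigma$ or $F-\sigma$ subject to $E$. We claim that $\sigma(x)=0$.

Every cell that $E$ does not mention is intact in $x$. Otherwise, making it intact would lower $F$ without changing $\sigma$. Call a checker *dirty* if one of its variables is carried by a cell that $E$ mentions, and *clean* otherwise. At most $2k$ checkers are dirty, so at least $2k+2$ are clean.

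Suppose $\delta=|\sigma(x)|>0$. Then $t/2+\delta$ hubs share the same value, and $E$ mentions at most $k\le t/2$ of them. Flip $\delta$ of the others, so that the hubs become balanced. For each clean checker, choose a zero whose ports agree with the new hub values. Put the unmentioned cells in intact states that realize these zeros, keeping the values of all variables of dirty checkers. The new world satisfies $E$, and $D$ is unchanged. The summands of (4) change as follows.

- The summand of a clean checker is now zero. Before, it was at least $\delta$: either $tQ_j\ge t\ge\delta$, or the ports were balanced and so differed from the hubs in at least $\delta$ places.
- The summand of a dirty checker depends on $s_i$ only through $s_i(1-2z^j_i)$, and nothing else that it reads has changed. It increases by at most $\delta$.

Thus $F$ decreases by at least $(2k+2)\delta-2k\delta=2\delta$, while $\pm\sigma$ increases by at most $\delta$. This contradicts the choice of $x$ and proves the claim.

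Consequently, the minima of $F+\sigma$ and $F-\sigma$ subject to $E$ both equal $\min\{F(x)\mid x\models E,\ \sigma(x)=0\}$. As this includes $E=\emptyset$, the two networks are $k$-indistinguishable.

Finally, $F$ depends on $s_1$ only through $s_1\sum_j(1-2z_1^j)$, where the $z^j_1$ are read from $r$ distinct vertices of $G$. Let $E$ make half of these vertices true and half false. Under $E$, the function $F$ does not depend on $s_1$. Hence $(\mathcal M_+,E)\vdash_{\mathit{MAP}}\neg s_1$ and $(\mathcal M_-,E)\vdash_{\mathit{MAP}}s_1$. ∎

### 4.2 PLANAR NETWORKS

*Proof of Proposition 3.* Take a complete binary tree with $t$ leaves. A node $v$ of height $h$ receives $h+1$ Boolean variables, which encode a number $n_v$ in binary. The variables at the leaves are the ports. Writing $v',v''$ for the children of $v$, the polynomial
$$Q=(n_{\mathrm{root}}-t/2)^2+\sum_{v\text{ internal}}(n_v-n_{v'}-n_{v''})^2$$
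is a checker with $O(t)$ variables. Form a panel from $r$ copies of $Q$.

The tree remains planar if we join every two siblings, so we can fix a straight-line drawing of this augmented tree without crossings. Place the variables of node $v$, from all $r$ copies, in general position in a small disc around $v$. Place hub $s_i$ in the disc of the $i$-th leaf, and draw all edges of the panel straight.

Each edge stays within one disc or runs along an edge of the augmented tree. If the discs are small enough, two edges can therefore cross only if they have ends in a common disc. The disc of a node of height $h$ contains an end of $O(r(h+1)^2)$ edges. The number of crossings is thus at most
$$\sum_{h\ge0}\frac{t}{2^h}\,O\big(r^2(h+1)^4\big)=O(tr^2)=O(k^3).$$
Replacing every crossing by a copy of $\Gamma$ gives a planar wiring with $O(k^3)$ vertices. Apply Lemma 4 with $G$ equal to this wiring. ∎

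### 4.3 GRAPHS OF LARGE ADMISSIBILITY

*Proof of Proposition 4.* Let $m=tr$. We will use a grid of side $g\ge m$, where $g=O(k^3)$ is determined in Step 3. Let $\theta_0=\max(\theta(g),m)$ and $d=3\theta_0+t$, and assume $\mathrm{adm}(G)\ge2d$. This threshold is bounded by a polynomial in $k$.

*Step 1: hubs and a tangle.* Let $X$ be the set given by Fact 1(a), and choose hubs $s_1,\dots,s_t\in X$. Delete them from $G$ and $X$ to obtain $G_0$ and $X_0$, so that $|X_0|\ge3\theta_0$.

Let $(A,B)$ be a separation of $G_0$ of order less than $\theta_0$. The hubs and $V(A)\cap V(B)$ together comprise fewer than $d$ vertices, so they separate no two vertices of $X_0$. Hence $X_0\subseteq V(A)$ or $X_0\subseteq V(B)$. Let $\mathcal T$ consist of all such separations with $X_0\subseteq V(B)$. For each of these, $A$ contains fewer than $\theta_0$ vertices of $X_0$, so no three first components cover $X_0$. Thus $\mathcal T$ is a tangle of order $\theta_0$.

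*Step 2: attaching the hubs to a grid.* Add to $G_0$ $r$ copies of each hub, each adjacent to the neighbours of that hub in $G_0$. We claim that there are $m$ disjoint paths from these $m$ copies to $X_0$.

If not, Menger's theorem gives a set $R$ of fewer than $m$ vertices that meets every path from a copy to $X_0$. This set misses a copy of some hub $s_i$, and it misses some $v\in X_0$. Then $R\cap V(G_0)$, together with the other hubs, separates $s_i$ from $v$ in $G$. As $m+t\le d$, this contradicts the choice of $X$.

Let $Z$ consist of the second vertices of the $m$ paths. It is joined to $X_0$ by $m$ disjoint paths in $G_0$, so every $(A,B)\in\mathcal T$ with $Z\subseteq V(A)$ has order at least $m$. Fact 2 now gives a model of the grid in $G_0$. Consequently $G$ has a model of the following graph $J$, with single vertices for the hubs. The graph $J$ consists of the $g\times g$ grid and the hubs. Each of the first $m$ vertices of the first column is joined to one hub, and each hub is joined to $r$ of them.

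*Step 3: drawing a wiring in $J$.* Take the panel whose $r$ checkers are copies of $(\sum_i z_i-t/2)^2$. These have $m$ variables in total, all of them ports, and $r\binom t2$ edges between them. Number the ports $1,\dots,m$ so that port $p$ belongs to the hub joined to the first vertex of row $p$.

Let $b$ be a sufficiently large absolute constant. The *track* of port $p$ follows row $p$ from column $1$ to column $m+2-p$, follows that column to row $bp$, and then continues to the right along row $bp$. These tracks are disjoint. Draw the $e$-th checker edge as a vertical segment in column $m+1+be$, between the tracks of its two ends. By splitting, we turn each variable into a path along its track, with the port at the left end and one copy at the end of each incident segment.

Within the grid, crossings occur only where a segment passes an intermediate track. They are at distance at least $b$ from each other and from the ends of the segments. Since the graph of $\Gamma$ is a fixed plane graph, for large $b$ it has a model in a square of side less than $b$ around a crossing, attached to the four arms in the required order. We obtain a model of a wiring in $J$, provided that $g\geq m+1+b\,(m+r\binom t2+1)$.

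This is also a model in $G$ with single vertices for the hubs, and Lemma 4 applies. ∎

### 4.4 HARD RULES

Now allow satisfiable sets of hard rules, giving penalty $\infty$ to the worlds that violate them. The differences in (3) may then be undefined. In this setting the junction tree bound cannot be improved by more than a polynomial.

**Corollary 3.** *Let $\kappa_{\mathrm{hard}}(G)$ be defined like $\kappa(G)$, but with hard rules allowed. Then $\kappa_{\mathrm{hard}}(G)\le\mathrm{tw}(G)+1$. Moreover, there is a polynomial $\rho'$ such that $\mathrm{tw}(G)\ge\rho'(k)$ implies $\kappa_{\mathrm{hard}}(G)>k$.*

*Proof.* The upper bound is the known factorization [6, 18]. In a tree decomposition, a world has infinite penalty iff its restriction to some bag does. Otherwise its penalty is the sum of the penalties of its restrictions to the bags, minus the corresponding sum for the separators.

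For the lower bound, let $H$ be the planar graph from Proposition 3. Treewidth polynomial in $|V(H)|$ forces a model of $H$ in $G$ [4]. Transfer the ambiguous pair to this model, and impose hard equivalences along the edges inside each branch set. A set of at most $k$ literals either has infinite penalty in both networks, or amounts to at most $k$ literals on $H$. The two networks thus remain $k$-indistinguishable and inequivalent. ∎

## 5 ILLUSTRATIVE EXAMPLES

We first trace Transformation 1 on a star with centre $u$ and leaves $v_1,\dots,v_m$. Up to a constant, the penalty function is $c\,x_u+\sum_i(c_i+d_ix_u)x_{v_i}$. Taking $C=\{v_i\}$, and omitting $\mathcal M$ from the notation, we get
$$c_i=\mathit{pen}(\neg u,v_i)-\mathit{pen}(\neg u,\neg v_i),\qquad c_i+d_i=\mathit{pen}(u,v_i)-\mathit{pen}(u,\neg v_i).$$
Now $U=\{u\}$, so we may take $C=V$ and $S=\emptyset$. This gives
$$c=\mathit{pen}(u)-\mathit{pen}(\neg u)-\sum_i\big(\min(0,c_i+d_i)-\min(0,c_i)\big).$$
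The centre is recovered without observing any of its neighbours, because their effect can already be computed.

Next, consider an image model with one atom for each pixel of a square grid, and a class atom that interacts with every pixel. Both the degree and the treewidth are unbounded. However, every set $U$ with at least two elements contains a pixel, which has degree at most five. The admissibility is therefore at most five, and $\Theta^6$ determines every probability in the model, whatever the size of the image. By Corollary 3, no fixed $k$ has this property once hard rules between neighbouring pixels are allowed.

## 6 RELATED WORK

The encoding studied here is due to Kuželka, Davis and Schockaert [11], who prove that it answers short queries correctly. They do not consider whether it can be inverted. Their later paper [12] learns possibilistic theories from default rules.

The closest earlier result is the factorization of a distribution into max-marginals on a junction tree, due to Dawid [6] and developed by Wainwright, Jaakkola and Willsky [18]. It gives the bound $\mathrm{tw}(G)+1$, which is of order $\sqrt n$ for grids and, in the worst case, for planar graphs. Without hard rules, our results lower this to $5$ for grids and to the optimal order $n^{1/3}$ for planar graphs. Conditioning on a Markov blanket, which is the case $C=\{u\}$ of Lemma 2, is standard in learning networks of bounded degree from samples [1, 3]. Numbers of disjoint paths also appear in recent work on identifying graphs from unreliable independence tests [9], which is a different source of information.

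Admissibility has been studied in graph searching and structural graph theory [7, 17, 19]. In particular, Weißauer [19] showed that its maximum on planar graphs has order $n^{1/3}$. He also observed, building on Dvořák [7], that a wall with attached vertices of high degree is the obstruction to bounded admissibility. Steps 1 and 2 of Section 4.3 extract a version of this obstruction with polynomial bounds.

Several devices in our proofs are borrowed. The uncrossing in Lemma 3 is of the kind used for isolating cuts [13]. The polynomial $\Gamma$ expresses the familiar crossover made of three exclusive-or gates (see [15]), and tying branch sets by strong couplings is known as minor embedding [5]. Outvoting damaged copies is the classical idea behind fault tolerance by replication.

## 7 CONCLUSIONS

We have characterized the graph classes on which the bounded-evidence possibilistic encoding of an MLN loses no information. Without hard rules they are the classes of bounded $\infty$-admissibility, and on them the network can be rebuilt from the weighted rules of the theory. On every other class, and for every $k$, inspecting $\Theta^k$ can miss a change of weights that reverses a prediction made from $O(k)$ literals.

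The positive results use the numerical certainty weights. They do not say that possibilistic inference from $\Theta^k$ is itself correct on long evidence. The negative results produce identical theories, and so apply to any way of reading them. One quantitative question remains open: we have shown that $\kappa(G)$ is polynomially related to $\mathrm{adm}(G)$, but we do not know whether the two always agree up to a constant factor.
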